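# Relative Value Learning in Few Rounds for Smooth Ergodic Average-reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward MDPs on $[0,1]^d$ with finitely many actions, known bounded rewards, and an unknown transition kernel accessible through a simulator. The kernel is $s$-Hölder in the current state, in total variation, and has Dobrushin coefficient below one. We determine how much is gained by letting simulator queries depend on earlier answers. For fixed model parameters and a fixed number $R$ of adaptive rounds, the minimax error for the optimal average reward from $n$ calls is $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\frac12,\ \frac{s}{d+2s}+\frac{(R-1)s}{d+s}\Big\}.$$

For Lipschitz kernels, $\lceil d/2\rceil+1$ rounds are therefore necessary and sufficient for the Monte Carlo exponent $1/2$. This number does not depend on the accuracy, the mixing time or the number of actions, although the constants depend on the model parameters. The same exponent governs estimation of the relative value at a state revealed after training, given $R-1$ rounds of lookahead.

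## 1 INTRODUCTION

Markov decision processes (MDPs) with continuous states are often solved by simulation. One samples some states, draws their successors, applies an empirical Bellman operator [5], and fits a function to the result. Sharma, Jafarnia-Jahromi and Jain [13] analyze such a method for the average reward criterion, called approximate relative value learning (ARVL). They assume a Lipschitz, ergodic kernel. Their guarantee needs about $\epsilon^{-2d}$ states per iteration for accuracy $\epsilon$, and is asymptotic in the number of successors. Some of this dependence on $d$ is unavoidable for a stored value function, since learning one contains nonparametric regression and its $\epsilon^{-(d+2)}$ lower bound [12].

A single value can be much cheaper. For discounted MDPs, sparse sampling [10] and its multilevel version [1] have costs independent of $d$ but at least exponential in the horizon. Recently, Belomestny [2] showed that $\epsilon^{-2+o(1)}$ calls suffice for the discounted value at one state, in every fixed dimension. He assumes Lipschitz rewards, Wasserstein non-expansive dynamics and a modulus of continuity in total variation.

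The two kinds of methods use the simulator differently. ARVL chooses its states without looking at any answer, so all its calls can be made in one parallel round. The planning methods query successors of successors, to a depth that tends to infinity as $\epsilon\to0$. This raises the question of how much sequential simulation is needed to remove the dimension from the exponent.

Earlier work on adaptivity does not settle this question. For finite uniformly ergodic MDPs, one round is already minimax optimal for policy learning, up to logarithms [15]. In bandits, the optimal regret needs about $\log\log n$ batches [4]. With linear function approximation, sample efficiency requires a number of batches that grows with the feature dimension [9].

Our main contribution is the exact error exponent for every number of rounds, for Hölder kernels satisfying the ergodicity condition of [13]. In the Lipschitz case, the first round gives error $n^{-1/(d+2)}$. Each further round multiplies the error by $n^{-1/(d+1)}$, until it reaches $n^{-1/2}$. When $d=10$, for example, the sample complexity exponents for one to six rounds are about $12,\ 5.74,\ 3.77,\ 2.81,\ 2.24$ and $2$.

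For Hölder kernels, this also strengthens the upper bound of [2]. Its growing recursion depth becomes a constant, and its $\epsilon^{-o(1)}$ overhead becomes $\exp(O((\log\log(1/\epsilon))^2))$. Unlike [2], we do not treat arbitrary moduli of continuity.

Several ingredients are borrowed. Backing up increments at different accuracies comes from multigrid, multilevel Monte Carlo and variance reduction [3, 6, 1, 14]. The use of coarse tables to shorten a Monte Carlo recursion is from [2]. Our lower bound adapts pointer chasing [11]. The main new ingredient is a quadrature rule that announces the cells containing its sample points before those points are drawn. It allows two consecutive stages of simulation to overlap, and it produces the denominator $d+s$.

Section 2 gives the model and the tools. Section 3 states the algorithm and the results. Sections 4 and 5 prove the upper and lower bounds.

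## 2 PRELIMINARIES

### 2.1 Bellman operator

Let $\mathcal X=[0,1]^d$, with origin $o$, and let $\mathcal A$ be a finite action set. Write $P_af(x)=\int f(y)P(dy|x,a)$. All functions are Borel, $\|f\|$ is the supremum norm, and $span(f)=\sup f-\inf f$. Fix $s,L>0$ and $\alpha\in(0,1)$.

**Assumption 2.1.**

*(a) The reward $r:\mathcal X\times\mathcal A\to[0,1]$ is known.*

*(b) Let $m=\lceil s\rceil-1$. For every $a$ and every $f$ with $\|f\|\le1$, the function $P_af$ is $m$ times continuously differentiable. Its partial derivatives of order $m$ are $(s-m)$-Hölder with constant $L$.*

*(c) $|P(E|x,a)-P(E|x',a')|\le\alpha$ for all $x,x',a,a'$ and all Borel sets $E$.*

For $s=1$, part (b) says that the kernel is Lipschitz in total variation. After rescaling rewards, the assumptions of [13] on the unit cube imply ours with $s=1$.

Let $J^\pi(x)$ be the long-run average reward of policy $\pi$ from $x$, defined with a lower limit. The Bellman operator is $Tv=\max_a\{r(\cdot,a)+P_av\}$. Put $H=1/(1-\alpha)$. The following lemma is standard [7], and its proof is recalled in the appendix.

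**Lemma 2.1.** *We have $span(Tv-Tv')\le\alpha\,span(v-v')$. The optimal average reward is a constant $J^*$, and there is a unique bounded $v^*$ with*

$$J^*+v^*=Tv^*,\qquad v^*(o)=0. \tag{1}$$

*Moreover, $span(v^*)\le H$.*

Throughout, $D=d/s$. The letter $c$ denotes positive constants that may change from line to line. Until Section 5, they depend only on $d,s,L,\alpha,|\mathcal A|$. The notation $\widetilde O$ hides such constants and fixed powers of $\log n$.

### 2.2 Simulation in rounds

A call at $(x,a)$ returns an independent sample from $P(\cdot|x,a)$. No densities or couplings are available.

**Definition 2.1.** *An $R$-round algorithm submits at most $R$ finite batches of calls. Each batch may depend on private randomness and on the answers to earlier batches.*

The *minimax error* with $n$ calls and $R$ rounds is the infimum of the errors that such an algorithm can guarantee, with probability at least $2/3$, on every MDP satisfying Assumption 2.1.

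### 2.3 Function approximation

Let $\mathcal G_i$, $i\ge0$, be the nested partitions of $\mathcal X$ into dyadic cells of side $2^{-i}$. In each cell, place a tensor grid of $\lceil s\rceil^d$ equally spaced interior points, called its *nodes*. Let $\Pi_i$ be tensor Lagrange interpolation within each cell. For $s\le1$, this is nearest neighbor fitting from cell centers.

**Lemma 2.2.** *The interpolation weights are bounded uniformly in $i$, and*

$$\|\Pi_iP_af-P_af\|\le c\,2^{-is}\|f\|.$$

The proof is in the appendix. For $\lambda\in(0,1]$, let $i(\lambda)$ be the least $i\ge0$ with $2^{-is}\le\lambda$. Then $\mathcal G_{i(\lambda)}$ has at most $2^d\lambda^{-D}$ cells.

### 2.4 Random quadrature rules

**Definition 2.2.** *A $\lambda$-rule for $(y,a)$ is a random signed measure $\widehat P$ with finitely many atoms such that, for every fixed bounded $f$,*

$$\mathbb P\big(|\widehat Pf-P_af(y)|\le c_0\lambda\|f\|\big)\ge3/4 .$$

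Here $c_0\ge2$ is a constant, chosen large enough for Lemma 2.3. By Chebyshev's inequality, the empirical measure of $\lceil\lambda^{-2}\rceil$ calls at $(y,a)$ is a $\lambda$-rule. We call it the *direct rule*.

Drawing direct rules at all nodes of $\Pi_{i(\lambda)}$ costs about $\lambda^{-D-2}$ calls. It is cheaper to determine only the cells in which the atoms will lie.

**Lemma 2.3 (Forecast rule).** *Let $n$ be sufficiently large and let $\mathcal G$ be a partition of $\mathcal X$ with at most $n^2$ cells. Fix $a$, $\lambda\in[1/n,1]$, and $\phi\in(0,1]$ with $\phi|\mathcal G|$ an integer. There is a procedure with two stages.*

1. *Pilot. One batch of $\widetilde O(\lambda^{-2}+\lambda^{-D-1})$ calls produces a common list $S$ of $\phi|\mathcal G|$ cells. For every $y\in\mathcal X$, it also determines a private list $S_y$ of $\widetilde O(\lambda^{-2})$ cells.*
2. *Completion. For any $y$, one further batch of $\widetilde O(\lambda^{-2}\phi^{-1})$ calls produces a signed measure with $\widetilde O(\lambda^{-2})$ atoms, all lying in cells of $S\cup S_y$.*

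*This measure is a $\lambda$-rule for $(y,a)$, with probability taken over both stages. All the size bounds are deterministic.*

The proof is in Section 4.

## 3 ALGORITHM AND THE MAIN RESULT

We call the algorithm Multi-round Relative Value Learning (MRVL). We first define a relative value iteration with large random tables. MRVL then computes only a small fraction of their entries.

Given $n$ and $R$, set

$$\rho=\min\Big\{\frac12,\frac1{D+2}+\frac{R-1}{D+1}\Big\},\quad \beta=\frac{1+\alpha}2,\quad \Lambda=\frac{\log n}{\log(1/\beta)},\quad K=\lfloor\rho\Lambda\rfloor. \tag{2}$$

Thus $\beta^\Lambda=1/n$ and $n\beta^{2K}\ge1$. Put $\lambda_j=\beta^j/\Lambda^2$.

Start from $v_0=0$ and write $\Delta_l=v_l-v_{l-1}$. For $k=1,\dots,K$, define

$$q_k(x,a)=r(x,a)+\sum_{l=1}^{k-1}\big[\Pi_{i(\lambda_{k-l})}Z_{k,l,a}\big](x), \tag{3}$$

$$J_k=\max_aq_k(o,a),\qquad v_k(x)=\max_aq_k(x,a)-J_k .$$

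The table $Z_{k,l,a}$ estimates $P_a\Delta_l$. Its entry at a node $y$ is a median of $B=\lceil\Lambda^2\rceil$ numbers $\widehat P\Delta_l$, obtained from independent $\lambda_{k-l}$-rules for $(y,a)$. Different tables use independent randomness.

The choice of rule depends on the *lag* $k-l$. Let

$$j_1=\frac\Lambda{D+2},\qquad j_2=\frac\Lambda{D+1},\qquad j_3=\frac\Lambda D .$$

| Lag | Entry type | Rule | When its calls are made |
|---|---|---|---|
| $k-l\le j_1$ | early | direct | round 1 |
| $j_1<k-l\le j_2$ | forecast | Lemma 2.3 | pilot in round 1, completion on demand |
| $k-l>j_2$ | late | direct | on demand |

Each forecast table uses $B$ independent copies of the procedure of Lemma 2.3, with

$$\mathcal G=\mathcal G^*:=\mathcal G_{i(\lambda_{\lfloor j_3\rfloor})},\qquad \phi=\phi_l:=\frac{\lceil\beta^{2l}|\mathcal G^*|\rceil}{|\mathcal G^*|}.$$

The lemma applies for large $n$, because $|\mathcal G^*|=\widetilde O(n)$ and $\lambda_{k-l}\ge n^{-1/2}\Lambda^{-2}$.

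**Algorithm 1** MRVL

Input: $n$, $R$, $s$, $\alpha$.

1. In round 1, make all calls of the early entries and all pilot calls. Request $v_k(o)$ for $k=1,\dots,K$.
2. After each round, apply the following until nothing changes.
   - A request for $v_k(x)$ *opens*, in each table $Z_{k,l,a}$, the entries at the nodes of the cell containing $x$. No entry is opened twice.
   - An open entry of $Z_{k,l,a}$ requests $v_l$ and $v_{l-1}$ at its atoms, as soon as these are known.
   - An open forecast entry immediately requests $v_l$ and $v_{l-1}$ at the center of every cell in its lists.
3. If some open entries have outstanding calls, make all those calls in the next round and return to Step 2.
4. Compute the open entries in increasing order of $k$, and output $J_K$.

Let $\widehat\pi(x)$ be the first maximizer of $q_K(x,\cdot)$. To obtain $v_K(x)$ and $\widehat\pi(x)$ at a state given later, request $v_K(x)$ and resume at Step 2, keeping all earlier draws. Thus, for $R>1$, this policy uses the simulator when it acts.

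**Theorem 3.1.** *Suppose Assumption 2.1 holds. There are $c,n_0$, depending only on $d,s,L,\alpha,|\mathcal A|$, such that the following hold for all $R\ge1$ and $n\ge n_0$.*

*(a) MRVL uses at most $R$ rounds and $n\exp(c(\log\log n)^2)$ calls. For a state $x$ given later, computing $v_K(x)$ and $\widehat\pi(x)$ takes at most $R-1$ further rounds, with the same bound on calls.*

*(b) With probability at least $1-1/n$,*

$$|J_K-J^*|+\|v_K-v^*\|+\sup_x\big(J^*-J^{\widehat\pi}(x)\big)\le c\,n^{-\rho}.$$

**Theorem 3.2.** *Fix $d,s,L,\alpha,R$. There is $c'>0$ such that the following hold for all sufficiently large $n$.*

*(a) For every $R$-round algorithm with at most $n$ calls, there is an MDP satisfying Assumption 2.1 on which its estimate of $J^*$ has error at least $c'n^{-\rho}$, with probability at least $2/5$.*

*(b) Suppose an algorithm trains with unrestricted adaptivity, is then given a state $x$, and uses $R-1$ further rounds, with at most $n$ calls in total. The same lower bound holds for its estimate of $v^*(x)$, for some such MDP and some $x$.*

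*One action suffices in both parts. For $s\ge1$, the MDPs also satisfy Assumption 2.1 of [13].*

**Corollary 3.3.** *Under Assumption 2.1, with $R$ and the model parameters fixed, the minimax error for $J^*$ is $n^{-\rho+o(1)}$. The exponent equals $1/2$ if and only if*

$$R\ge1+\Big\lceil\frac{d(d+s)}{2s(d+2s)}\Big\rceil .$$

*For $s=1$, the right side is $\lceil d/2\rceil+1$.*

*Proof.* Run MRVL with $\lfloor n\exp(-c(\log\log n)^2)\rfloor$ in place of $n$, and compare with Theorem 3.2. The threshold follows from (2). For $s=1$, use $\frac{d(d+1)}{2(d+2)}=\frac{d-1}2+\frac1{d+2}$. □

The upper bound also applies to the optimal discounted value $V_\gamma(x_0)$, without Assumption 2.1(c). Indeed, the kernel $\gamma P+(1-\gamma)\delta_{x_0}$ satisfies Assumption 2.1 with $\alpha=\gamma$, and its optimal average reward is $(1-\gamma)V_\gamma(x_0)$.

## 4 ANALYSIS: PROOF OF THEOREM 3.1

We first construct the forecast rule. We then bound the error of the full iteration, the number of rounds, and the number of calls. Throughout, $n$ is sufficiently large.

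**Error due to forecast quadrature.** We split the kernel into differences between successive grid levels. Fine levels have many cells, but their differences have small total variation. This allows a smaller pilot sample per cell.

*Proof of Lemma 2.3.* Put $I=i(\lambda)=O(\log n)$, $\eta_i=2^{-is}$ and $\Pi_{-1}=0$. For $0\le i\le I$, define the signed measure

$$\nu_if=\big[(\Pi_i-\Pi_{i-1})P_af\big](y).$$

Lemma 2.2 gives

$$|\nu_if|\le c\eta_i\|f\|,\qquad \Big|P_af(y)-\sum_{i=0}^I\nu_if\Big|\le c\lambda\|f\|. \tag{4}$$

List the nodes of the level-$i$ cell containing $y$ and, if $i>0$, those of its parent. Pick one uniformly and draw a successor $Y$ there under action $a$. Let $W$ be its coefficient in $\nu_i$ times the length of the list. Then $|W|\le c$ and $\nu_if=\mathbb E[Wf(Y)]$. The law of $Y$ depends on $y$ only through its level-$i$ cell.

Set $\delta=1/(24(I+1))$ and $\xi=\lambda\delta^3$.

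*Pilot.* For every $i\le I$ and every level-$i$ cell, draw $M_i=\lceil\eta_i/\xi^2\rceil$ copies of $Y$. Since $2^{-s}\lambda\le\eta_i\le1$, the number of calls is

$$\sum_i\eta_i^{-D}M_i=\widetilde O(\lambda^{-2}+\lambda^{-D-1}).$$

Let $S_y$ consist of the cells of $\mathcal G$ hit by the $I+1$ pilot samples associated with $y$. Let $S$ be an independent, uniformly random set of $\phi|\mathcal G|$ cells.

*Completion.* Fix $i$ and put

$$M=M_i,\qquad N=\lceil\xi^{-2}\phi^{-1}\log^2n\rceil,\qquad\theta=\xi^2\phi/\eta_i .$$

In one batch, draw two independent samples of $N$ copies of $(W,Y)$. Call a cell $g\in\mathcal G$ *heavy* if its frequency in the first sample is at least $\theta$, and *light* otherwise. There are at most $1/\theta$ heavy cells.

Write the second sample as $(W_t,Y_t)_{t\le N}$. Let $\widehat m_g$ be the average of $W_tf(Y_t)$ over its points in $g$, or zero if there are none. Let $\check p_g$ be the frequency of $g$ in the level-$i$ pilot sample for $y$. Define

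$$X_1=\sum_{g\text{ heavy}}\check p_g\widehat m_g,\qquad X_2=\frac1{N\phi}\sum_{t=1}^NW_tf(Y_t)\,\mathbb I\{Y_t\text{ lies in a light cell of }S\}.$$

Then $X_1+X_2=\widetilde\nu_if$ for a signed measure $\widetilde\nu_i$ that does not depend on $f$. Its atoms lie in cells of $S\cup S_y$.

*Accuracy.* Fix $f$ with $\|f\|\le1$. Let $p_g=\mathbb P(Y\in g)$ and $m_g=\mathbb E[Wf(Y)\mid Y\in g]$, so that $\nu_if=\sum_gp_gm_g$ and $|m_g|\le c$. Apply (4) to the function equal to $\operatorname{sign}(m_g)f$ on each $g$. This gives $\sum_gp_g|m_g|\le c\eta_i$, and hence

$$\sum_gp_gm_g^2\le c\eta_i. \tag{5}$$

We have $N\theta\ge\log^2n$ and $|\mathcal G|\le n^2$. By Chernoff's bound and a union bound, each of the following events has probability at least $1-\delta$.

- $E_1$: every heavy cell has $p_g\ge\theta/2$, and every light cell has $p_g\le2\theta$.
- $E_2$: every cell with $p_g\ge\theta/2$ contains at least $Np_g/2$ points of the second sample.

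Condition on the first sample and on the cells of the second sample, within $E_1\cap E_2$. For heavy $g$, the variables $\widehat m_g$ are independent of each other and of the pilot. They have means $m_g$ and variances at most $c/(Np_g)$. Therefore $X_1$ has conditional mean $\sum_{g\text{ heavy}}p_gm_g$, and its conditional variance is at most

$$\frac1M\sum_gp_gm_g^2+\sum_{g\text{ heavy}}\Big(p_g^2+\frac{p_g}M\Big)\frac c{Np_g}\le c\Big(\frac{\eta_i}M+\frac1N+\frac1{\theta MN}\Big)\le c\xi^2 .$$

Here we used (5) and $\theta M\ge\phi$.

For $X_2$, condition only on the first sample, within $E_1$. This is an inverse-probability estimator [8] with mean $\sum_{g\text{ light}}p_gm_g$. For any numbers $z_g$, sampling without replacement gives $\operatorname{Var}(\phi^{-1}\sum_{g\in S}z_g)\le\phi^{-1}\sum_gz_g^2$. Splitting the variance according to $S$, we bound it by

$$\frac1\phi\sum_{g\text{ light}}p_g^2m_g^2+\frac c{N\phi}\le c\Big(\frac{\theta\eta_i}\phi+\frac1{N\phi}\Big)\le c\xi^2 .$$

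Two applications of Chebyshev's inequality now give $|\widetilde\nu_if-\nu_if|\le c\xi\delta^{-1/2}$, with probability at least $1-4\delta$.

*Thinning.* The total mass $w$ of $|\widetilde\nu_i|$ has expectation at most $c$. Thus $w\le c/\delta$ with probability at least $1-\delta$. If $w>0$, draw $\lceil\xi^{-2}\rceil$ independent atoms from $|\widetilde\nu_i|/w$. Give each its sign and the weight $w/\lceil\xi^{-2}\rceil$. Call the result $\widehat\nu_i$, and set $\widehat\nu_i=0$ if $w=0$. This step needs no calls.

Given $\widetilde\nu_i$, the variable $\widehat\nu_if$ has mean $\widetilde\nu_if$ and variance at most $w^2\xi^2$. Altogether, $|\widehat\nu_if-\nu_if|\le c\xi\delta^{-3/2}$ with probability at least $1-6\delta$.

Make the completion calls for all $i$ in the same batch, and put $\widehat P=\sum_i\widehat\nu_i$. The total failure probability is at most $6(I+1)\delta=1/4$. Outside this event, (4) bounds the error by $c\lambda+c(I+1)\xi\delta^{-3/2}\le c_0\lambda$. □

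**Error of the full iteration.** Postponing independent draws does not change their joint law. We may therefore imagine that every rule has been drawn, and that MRVL reads only some of them.

**Lemma 4.1.** *With probability at least $1-1/n$, for all $1\le k\le K$,*

$$\|v_k-v^*\|\le H\beta^k,\qquad \|q_k-q^*\|\le c\beta^k,$$

*where $q^*(x,a)=r(x,a)+P_av^*(x)$.*

*Proof.* The rules of iteration $k$ are independent of $\Delta_1,\dots,\Delta_{k-1}$. By Hoeffding's inequality, each median satisfies

$$|Z_{k,l,a}(y)-P_a\Delta_l(y)|\le c_0\lambda_{k-l}\|\Delta_l\| \tag{6}$$

with probability at least $1-e^{-B/8}$. There are $n^{O(1)}$ entries, so (6) holds for all of them with probability at least $1-1/n$.

On this event, we prove $span(v_k-v^*)\le H\beta^k$ by induction. The case $k=0$ is Lemma 2.1. Since $v_l-v^*$ vanishes at $o$, its norm is at most its span. The induction hypothesis therefore gives $\|\Delta_l\|\le2H\beta^{l-1}$ for $l<k$.

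The increments in (3) sum to $v_{k-1}$. By (6) and Lemma 2.2,

$$\|q_k(\cdot,a)-r(\cdot,a)-P_av_{k-1}\|\le c\sum_{l<k}\lambda_{k-l}\|\Delta_l\|\le c\beta^k/\Lambda. \tag{7}$$

Consequently,

$$span(v_k-v^*)\le\alpha H\beta^{k-1}+2c\beta^k/\Lambda\le H\beta^k .$$

The last inequality holds for large $n$ because $(\beta-\alpha)H=1/2$. The bound on $q_k$ follows from (7). □

**Number of rounds.** Say that an entry is *settled* once its calls have been made and every entry that it needs through Step 2 is settled. "At time $t$" means after round $t$, where $t\ge1$. Define

$$\omega(k)=\max\Big\{0,\Big\lceil\frac{k-j_1}{j_2}\Big\rceil\Big\}.$$

**Lemma 4.2.** *An entry of $Z_{k,l,a}$ that is open at time $t$ is settled by time $t+\omega(k)$.*

*Proof.* We use induction on $k$.

An early entry has known atoms, so it issues its requests by time $t$. It is settled by time $t+\omega(l)\le t+\omega(k)$.

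A late entry issues its requests by time $t+1$, so it is settled by time

$$t+1+\omega(l). \tag{8}$$

Here $l<k-j_2$ and $k>j_2>j_1$. Hence $\omega(k)\ge1$ and $\omega(l)\le\omega(k)-1$, as required.

Now consider a forecast entry. Its requests at cell centers are issued by time $t$, and the entries they open are settled by time $t+\omega(l)$. Its own calls are made by time $t+1$, which is at most $t+\omega(k)$ since $k>j_1$.

It remains to consider the requests for $v_l$ and $v_{l-1}$ at an atom $z$. The cell of $\mathcal G^*$ containing $z$ is listed, and $\mathcal G^*$ refines the partition of every table with lag at most $j_3$. The entries of those tables needed at $z$ were therefore already opened by the request at the cell center.

Any other entry needed at $z$ has lag greater than $j_3>j_2$, so it is late. Its increment index $l'$ satisfies

$$1\le l'<l-j_3<k-j_1-j_3 .$$

By (8), it is settled by time $t+2+\omega(l')$. If such an entry exists, then $k>j_1+j_2$ and $\omega(k)\ge2$. Moreover, convexity of $1/x$ gives

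$$j_1+j_3\ge2j_2 .$$

Thus $l'<k-2j_2$ and $\omega(l')\le\omega(k)-2$. □

**Number of calls.** A table cannot have more open entries than it has nodes. This caps the growth of the recursion.

**Lemma 4.3.** *MRVL makes at most $n\exp(c(\log\log n)^2)$ calls, including those caused by one additional request for $v_K(x)$.*

*Proof.* There are $\widetilde O(1)$ tables. In round 1, an early table costs $\widetilde O(\beta^{-(D+2)j_1})=\widetilde O(n)$. The pilots of a forecast table cost $\widetilde O(\beta^{-2K}+\beta^{-(D+1)j_2})=\widetilde O(n)$.

Let $Q_l$ be the number of distinct points at which $v_l$ is requested. Apart from at most two initial requests, these come from tables with increment index $l$ or $l+1$.

The table $Z_{k,l,a}$ has $\widetilde O(\min\{Q_k,\beta^{-D(k-l)}\})$ open entries. Each contributes $\widetilde O(\beta^{-2(k-l)})$ atoms and private cells. The common lists contribute $\widetilde O(n\beta^{2l})$ points for the whole table. Hence, for some $\Gamma=(\log n)^{O(1)}$,

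$$Q_l\le\Gamma\max\Big\{n\beta^{2l},\ \max_{l<k\le K}\beta^{-2(k-l)}\min\{Q_k,\beta^{-D(k-l)}\}\Big\}.$$

Put $F_l=Q_l/(n\beta^{2l})$. Since $n\beta^{2K}\ge1$,

$$F_l\le\Gamma\max\Big\{1,\ \max_{l<k\le K}\min\{F_k,\ \beta^{2(K-k)-D(k-l)}\}\Big\}.$$

The power of $\beta$ is at most one unless $K-k<\frac D{D+2}(K-l)$. So the recursion continues only when the distance to $K$ shrinks by a fixed factor. It ends after $O(\log K)$ steps, which gives

$$F_l\le\Gamma^{O(\log K)}\le\exp(c(\log\log n)^2).$$

Finally, $\phi_l\ge\beta^{2l}$. After round 1, an open entry of $Z_{k,l,a}$ therefore costs $\widetilde O(\beta^{-2(k-l)}\beta^{-2l})=\widetilde O(\beta^{-2k})$ calls. The whole table costs $\widetilde O(Q_k\beta^{-2k})=\widetilde O(nF_k)$. □

**Proof of Theorem 3.1.** By (2), $K\le j_1+(R-1)j_2$, so $\omega(K)\le R-1$. Lemmas 4.2 and 4.3 give part (a).

Since $\beta^K\le n^{-\rho}/\beta$ and $J^*=\max_aq^*(o,a)$, Lemma 4.1 bounds the errors of $J_K$ and $v_K$. It also gives

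$$r(x,\widehat\pi(x))+P_{\widehat\pi(x)}v^*(x)\ge J^*+v^*(x)-cn^{-\rho}\qquad\text{for all }x.$$

Sum this inequality in expectation along a trajectory of $\widehat\pi$. The terms in $v^*$ telescope, giving $J^{\widehat\pi}\ge J^*-cn^{-\rho}$. □

## 5 LOWER BOUND: PROOF OF THEOREM 3.2

Constants may now depend on $R$. We use one action, which can be duplicated, and the reward $r(x)=x_1$. Let $U$ be the uniform law on $\mathcal X$, and let $G(dy)=(2y_1-1)\,dy$. Then $Gr=1/6$ and $|Gf|\le span(f)/4$.

We compare two kernels $P^\sigma$, $\sigma\in\{0,1\}$, whose Dobrushin coefficients are at most $1/20$. Let $(J^\sigma,v^\sigma)$ solve (1) for $P^\sigma$. Lemma 2.1 gives $span(P^\sigma v^\sigma)\le1/19$. Applying $G$ to (1), we get

$$Gv^\sigma\ge\tfrac16-\tfrac1{76}\ge\tfrac17. \tag{9}$$

If $\mu$ is the invariant law of $P^1$, integrating (1) against $\mu$ gives

$$J^1-J^0=\mu\big((P^1-P^0)v^0\big). \tag{10}$$

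Until the last paragraph of this section, assume that $\rho$ equals the second term of the minimum in (2).

**A chain of hidden cubes.** Fix a nonzero smooth function $\psi$, with $0\le\psi\le1$, supported in the open unit cube. Let $\bar\psi=\int\psi$. Set

$$h_i=\lceil n^{1/(d+s)}\rceil^{-1}\quad(1\le i<R),\qquad h_R=\lceil n^{1/(d+2s)}\rceil^{-1}.$$

Choose cubes $C_1,\dots,C_R$ independently, with $C_i$ uniform among the grid cubes of side $h_i$. Let $z_i$ be the lower corner of $C_i$, and $U_i$ the uniform law on $C_i$. Put $\psi_0\equiv1$ and $\psi_i(x)=h_i^s\psi((x-z_i)/h_i)$. Define

$$P^\sigma(\cdot|x)=U+\kappa\sum_{i=0}^{R-1}\psi_i(x)(U_{i+1}-U)+\sigma\kappa\psi_R(x)G. \tag{11}$$

Each cube occasionally leads to the next one, and only the last cube carries $\sigma$.

Choose a constant $\kappa>0$ with $\kappa(R+1)\le\min\{\alpha,1/20\}$. Then

$$P^\sigma(\cdot|x)\ge(1-\kappa(R+1))U+\kappa\sum_{i=0}^{R-1}\psi_i(x)U_{i+1}. \tag{12}$$

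So (11) is a probability kernel with density at least $1/2$ and Dobrushin coefficient at most $\kappa(R+1)$. The Hölder constants of the $\psi_i$ are bounded independently of $n$, so Assumption 2.1(b) holds for small enough $\kappa$.

For $s\ge1$, the $\psi_i$ are also uniformly Lipschitz. The transition density is then Lipschitz in $x$, with a constant that is integrable over the next state, uniformly in $n$. This is the condition used in [13].

**Lemma 5.1.** *For any $R$-round algorithm with at most $n$ calls, the joint laws of the cubes and the transcript under $\sigma=0$ and $\sigma=1$ are within total variation distance $1/8$.*

*Proof.* Consider a modified experiment in which round $t$ uses (11) with the sum restricted to $i<t$. Its kernel in round $t$ involves only $C_1,\dots,C_t$, and also $C_R$ if $\sigma=1$. Hence, for $1\le i<R$, the queries of rounds $1,\dots,i$ are independent of $C_i$. If $\sigma=0$, all queries are independent of $C_R$.

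At a query $x$ in round $t$, the true and modified kernels are within total variation distance $\kappa\sum_{t\le i<R}\psi_i(x)$. For fixed $x$ and $1\le i<R$, we have $\mathbb E\psi_i(x)\le h_i^{d+s}\le1/n$. Couple the two experiments until their first disagreement. By the independence just noted, they disagree with probability at most $\kappa R\le1/20$, for either value of $\sigma$.

Next compare the two modified experiments. Their densities are at least $1/2$, so a call at $x$ contributes at most $2\kappa^2\psi_R(x)^2$ to the Kullback–Leibler divergence. Apply the chain rule under $\sigma=0$, where the queries are independent of $C_R$. The total divergence is at most $2\kappa^2nh_R^{d+2s}\le2\kappa^2$. Pinsker's inequality bounds the distance by $\kappa\le1/40$.

The three distances sum to at most $1/8$. □

**Proof of part (a).** By (12), $\mu(\psi_{i+1})\ge\kappa\bar\psi h_{i+1}^s\,\mu(\psi_i)$, and $\mu(\psi_0)=1$. With (9) and (10), this gives

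$$J^1-J^0=\kappa\,\mu(\psi_R)\,Gv^0\ge c\prod_{i=1}^Rh_i^s\ge cn^{-\rho}$$

for every choice of cubes. Let $c'$ be one third of the last constant. No estimate is within $c'n^{-\rho}$ of both values. By Lemma 5.1, the two failure probabilities, averaged over the cubes, sum to at least $7/8$. Some $\sigma$ and some choice of cubes therefore give failure probability at least $7/16$.

**Proof of part (b).** Delete the term $i=0$ from (11). Let $x=z_1+h_1u$, where $u$ is a fixed maximizer of $\psi$. Treat the whole training phase as round 1, after which $x$ reveals $C_1$.

In the modified experiment, training uses the kernel $U+\sigma\kappa\psi_RG$. The independence statements in the proof of Lemma 5.1 therefore remain true even when training is adaptive, and so does the lemma.

With probability $1-o(1)$, the cubes are disjoint. On this event, (1) and $\psi_i(o)=0$ show that $e=v^1-v^0$ has the form $e=\sum_{i=1}^Rb_i\psi_i$, where

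$$b_R=\kappa Gv^1\ge\kappa/7,\qquad b_i=\kappa(U_{i+1}-U)e=\kappa\bar\psi h_{i+1}^sb_{i+1}-\kappa Ue\quad(i<R).$$

The $b_i$ are bounded by Lemma 2.1, so $|Ue|\le c\sum_ih_i^{d+s}=o(n^{-1/2})$. Since $\rho\le1/2$,

$$e(x)=b_1\psi_1(x)\ge c\prod_ih_i^s-o(n^{-1/2})\ge cn^{-\rho}.$$

The argument of part (a) gives failure probability at least $7/16-o(1)\ge2/5$.

**The remaining case.** Suppose the second term in (2) exceeds $1/2$, so that $\rho=1/2$. Use the kernels $P^\sigma(\cdot|x)=U+\sigma\kappa n^{-1/2}x_1G$. Any $n$ adaptive calls have divergence at most $2\kappa^2$. By (9) and (10), the average rewards differ by at least $cn^{-1/2}$. By (1), $v^\sigma(x)=x_1(1+\sigma\kappa n^{-1/2}Gv^\sigma)$, so the relative values at a state with $x_1=1$ differ by the same order. The two-point argument above proves both parts. □

## 6 CONCLUSIONS

For Hölder kernels with Dobrushin coefficient below one, we determined the minimax exponent for the optimal average reward as a function of the number of simulation rounds. Any one-round method, including ARVL, is limited to the regression exponent. A finite number of rounds, determined by $d/s$ alone, reaches the Monte Carlo exponent. The lower bounds use a single action, so optimizing over actions has the same exponent as evaluating one policy.

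The results are asymptotic in $n$. The constants in the upper bound can be very large in high dimension or under slow mixing, and the algorithm takes $s$ and $\alpha$ as inputs. The upper and lower bounds differ by a factor $\exp(O((\log\log n)^2))$, and we have not determined how much of this factor is necessary.

## APPENDIX

*Proof of Lemma 2.1.* Assumption 2.1(c) gives $|P_af(x)-P_{a'}f(x')|\le\alpha\,span(f)$. At each state, $Tv-Tv'$ lies between $\min_aP_a(v-v')$ and $\max_aP_a(v-v')$, which proves the contraction. Bounded Borel functions modulo constants form a Banach space under the span, so (1) has a unique solution. Telescoping (1) shows that no policy has average reward above $J^*$, and that a greedy policy attains it. Finally, $span(v^*)=span(Tv^*)\le1+\alpha\,span(v^*)$. □

*Proof of Lemma 2.2.* All cells are rescalings of one cell, so the weights are bounded uniformly. By Assumption 2.1(b), $P_af$ differs on a level-$i$ cell from its Taylor polynomial of degree $\lceil s\rceil-1$ by at most $c2^{-is}\|f\|$. The operator $\Pi_i$ reproduces this polynomial and enlarges the remainder by at most a constant factor. □
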